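\documentclass{imsart}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage{natbib}
\RequirePackage[colorlinks,citecolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\E{\mathbb{E}}
\def\U{\mathbb{U}}
\def\B{\mathcal{B}}
\def\A{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Cube root estimators of a density level set:\\ Gaussian limits and the gain\\ from nuisance parameters}
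\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Nuisance parameters in level set estimation}

\begin{abstract}
The excess mass set, the minimum volume set and the maximum probability set estimate a density level set at rate $n^{-1/3}$. Their limits are set-valued maximizers of a drifted Wiener process. We study how these limits change when the class of candidate sets is enlarged. The excess risk of the estimated set always increases. In particular the minimum volume set beats the excess mass set, which answers a question of Berthet and Einmahl for this loss. The estimate of a given parameter of the set, however, can improve by an unbounded factor. For classes with $k\to\infty$ parameters that satisfy a weak dependence condition, we show that each standardized coordinate of the maximizer is asymptotically normal with variance $3(16\pi k)^{-1/3}$. No invariance is assumed. For standard normal data in $\mathbb{R}^d$ and large $d$, the cube root limit of a coordinate of the center of Rousseeuw's minimum volume ellipsoid is thus approximately $N(0,\frac32d^{-1/3})$. This center is asymptotically $(d/2)^{1/3}$ times as efficient as the corresponding estimator that is given the true shape. Similarly, least median of squares regression improves without bound when regressors of pure noise are added. The main tool is a Sudakov--Fernique inequality in which pairs of nearby points may be ignored.
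\end{abstract}

\begin{keyword}[class=MSC]
\kwd[Primary ]{62G05, 62G20}
\kwd[; secondary ]{60F05, 60G15, 62H12}
\end{keyword}

\begin{keyword}
\kwd{Cube root asymptotics, density level set, excess mass, Gaussian comparison, least median of squares, minimum volume ellipsoid, nuisance parameter}
\end{keyword}

\tableofcontents
\end{frontmatter}

\section{Introduction}

\subsection{Level set estimators and the size of the class}
Consider a sample $X_1,\dots,X_n$ from a distribution $P$ on $\mathbb{R}^d$ with continuous density $f$. Suppose that for some $\lambda>0$ the level set $L_\lambda=\{f\geq\lambda\}$ is a convex body. Its classical estimators are found by optimizing over a class $\A$ of convex sets with $L_\lambda\in\A$. This paper is about the effect of the size of $\A$ on their limit distributions.

\head{Empirical level sets.} Write $P_n$ for the empirical measure, $\mu$ for Lebesgue measure, $p_\lambda=P(L_\lambda)$ and $v_\lambda=\mu(L_\lambda)$. The excess mass, minimum volume and maximum probability estimators are
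\begin{align*}
L_{1,n}&\in\argmax_{A\in\A}\{P_n(A)-\lambda\mu(A)\},\\
L_{2,n}&\in\argmin_{A\in\A}\{\mu(A):P_n(A)\geq p_\lambda\},\\
L_{3,n}&\in\argmax_{A\in\A}\{P_n(A):\mu(A)\leq v_\lambda\};
\end{align*}
see \cite{H87}, \cite{N91} and \cite{P95,P97}. If $\A$ consists of all ellipsoids and $p_\lambda=1/2$, then $L_{2,n}$ is the minimum volume ellipsoid of \cite{R85}. Its center is a standard robust estimator of location, whose cube root limit was obtained in \cite{D92}.

\head{Motivation.} \cite{BE20} proved that the three sets $L_{j,n}\triangle L_\lambda$, magnified by $n^{1/3}$, converge weakly. The limits maximize one and the same drifted Wiener process, over a class $\B$ if $j=1$ and over a subclass $\B^*$ if $j=2,3$. They left open which estimator is better, and reported simulations for $d=1$ that favor the smaller class. The same question arises whenever one class is contained in another. Should a statistician who knows that $L_\lambda$ is a ball fit a ball or an ellipsoid?

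The obstacle is that the limit laws of cube root asymptotics \citep{KP90} are well understood only for one parameter. There one obtains Chernoff's distribution; see \cite{G89} and, for its shape, \cite{BW14} and \cite{ZZ26}. For several parameters, even continuity of the distribution function is recent \citep{CCJN25}. For a growing number of parameters, \cite{MBR21} bound the total error of the maximum score estimator. We know of no evaluation, exact or asymptotic, of the limit law of the center of the minimum volume ellipsoid for $d\geq2$.

\subsection{Overview of the results}
The answer depends on whether one wants the set or one of its parameters.

\head{A larger class gives a worse set.} In every setting covered by \cite{BE20}, the limiting excess risk is strictly increasing in the limiting class (Theorem \ref{thrisk}). In this sense $L_{2,n}$ and $L_{3,n}$ are better than $L_{1,n}$, and the ball is better than the ellipsoid.

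\head{A larger class can give better parameters.} Our main result, Theorem \ref{thclt}, is a central limit theorem for the maximizer when the number $k$ of parameters grows. The total squared error increases like $k^{2/3}$, but each coordinate becomes normal with variance $\sigma^2k^{-1/3}$, where
\begin{equation}\label{sigma}
\sigma^2=3(16\pi)^{-1/3}\approx0.813.
\end{equation}
For example, let $P$ be standard normal and $p_\lambda=1/2$. Let $c_n^{\rm ell}$ and $c_n^{\rm ball}$ be the first coordinates of the centers of the minimum volume ellipsoid and the minimum volume ball. If first $n\to\infty$ and then $d\to\infty$,
\begin{equation}\label{normal}
n^{1/3}d^{1/6}c_n^{\rm ell}\stackrel{d}{\to}N(0,3/2),\qquad
n^{1/3}c_n^{\rm ball}\stackrel{d}{\to}N(0,3\cdot2^{-4/3}).
\end{equation}
Estimating about $d^2/2$ shape parameters, instead of using their true values, divides the squared error of the center by $(d/2)^{1/3}$.

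It is known that estimating a nuisance parameter can help in regular estimating equations, through a projection on its score \citep{HE04}. That mechanism is absent here. Center and shape are orthogonal, and a smooth M-estimator of the center has the same limit law whether or not the shape is known.

\head{A comparison inequality that ignores nearby points.} The constant (\ref{sigma}) is computed from the ground state formula for spherical spin glasses of \cite{CS17} and \cite{JT17}. The connection between such models and isotropic Gaussian fields is known; see \cite{FS07} and \cite{K12}. This determines the total error, and it would determine the coordinates if the process were invariant under all rotations of the parameter space. But no symmetry exchanges the center of an ellipsoid with its shape, and the center is too small a part of the total error to be seen in it. To reach one coordinate we must compare expected maxima of size $k$ with an error $o(1)$.

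Lemma \ref{compare} achieves this. We show that superpolynomially many well separated points are within $o(1)$ of the maximum, and apply the Sudakov--Fernique inequality to averages over such points. Near-maximizers are produced by perturbing the process, as in \cite{C14} and \cite{DEZ15}. Averaging over many replicas to reduce fluctuations is used in \cite{S18}. Here we perturb only the small scales of the process, which makes the loss in height tend to zero.

\head{Organization.} Section 2 recalls the limit theory and introduces our condition. Section 3 contains the results and examples. All proofs are in Section 4.

\section{Setup, notation and assumptions}

\subsection{The cylinder space and conditions $H_1$, $H_2$}
We recall what we need from \cite{BE20}, using the numbering of the arXiv version.

\head{The limiting classes.} Let $S_\lambda=\partial L_\lambda$ have surface measure $\nu_{d-1}$, total area $s_\lambda$ and normal bundle $Nor(L_\lambda)$. The cylinder $\Sigma=Nor(L_\lambda)\times\mathbb{R}$ carries the product $M$ of $\nu_{d-1}$ and Lebesgue measure. Put $\Sigma_c=Nor(L_\lambda)\times[-c,c]$. The map $\tau_\varepsilon$ sends a point to its projection on $S_\lambda$, the outer normal there, and its signed distance to $S_\lambda$ divided by $\varepsilon$.

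Let $\B_c$ consist of the limits, in the metric $M(B\triangle B')$, of sequences $\tau_{n^{-1/3}}(A_n\triangle L_\lambda)\subset\Sigma_c$ with $A_n\in\A$. Sets that agree almost everywhere are identified. Let $\B=\bigcup_c\B_c$ and $c(B)=\inf\{c:B\in\B_c\}$. The class $\B^*$ consists of those $B\in\B$ whose parts above and below height $0$ have equal measure.

\head{The limiting sets.} Let $f'_+$ and $f'_-$ be the absolute normal derivatives of $f$ on the outer and inner side of $S_\lambda$. The drift measure $D$ has $M$-density $|s|f'_\pm$ at height $s$, according to the sign of $s$. Let $W$ be the Wiener process with covariance $M(B\cap B')$. For $\B'\subset\B$ put
\[
Z(\B')=\argmax_{B\in\B'}\{\sqrt\lambda W(B)-D(B)\}.
\]
Theorems 3.1 and 3.2 of \cite{BE20} state that $\tau_{n^{-1/3}}(L_{j,n}\triangle L_\lambda)$ converges in distribution to $Z(\B)$ for $j=1$ and to $Z(\B^*)$ for $j=2,3$. They assume their conditions $H_1$, $H_2$ and (3.2), and for $j=2,3$ also their (3.4)--(3.8). The variable $D(Z)$ is the limiting form of the excess risk $n^{2/3}\int_{L_{j,n}\triangle L_\lambda}|f-\lambda|\,d\mu$.

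From these conditions we use only that each $\B_c$ is compact, that $W$ is continuous on it, and that for some $\eta_0,\eta_1>0$
\begin{equation}\label{BE}
D(B)\geq\eta_0c(B)^2\quad(B\in\B),\qquad \E\max_{\B_c}W^2\leq\eta_1c\quad(c>0).
\end{equation}

\subsection{Linear classes and condition $H_3$}

\head{The standard form.} Let $\nu$ be a probability measure and $V$ a subspace of $L^2(\nu)$ of finite dimension $k$. Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm, and $\|u\|_1=\int|u|\,d\nu$. The \textit{variogram} of a process $G$ is $\E(G(u)-G(v))^2$. We also denote by $W$ the continuous centered Gaussian process on $V$ with $W(0)=0$ and variogram $\|u-v\|_1$, and we define
\[
Z(V)=\argmax_{u\in V}\{W(u)-\|u\|^2/2\}.
\]
Here and below, maximizers of Gaussian processes are almost surely unique by Lemma 2.6 of \cite{KP90}.

Smooth parametric classes reduce to this form. Suppose that $f'_+=f'_-=f'$ is continuous and positive, and that $\B$ consists of the regions between height $0$ and the graphs of the functions $v$ in a finite-dimensional linear space $V'$. Put
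\[
I_\lambda=\int\frac{d\nu_{d-1}}{f'},\qquad d\nu=\frac{d\nu_{d-1}}{I_\lambda f'},\qquad V=\{f'v:v\in V'\}.
\]
The substitution $v=(\lambda/I_\lambda)^{1/3}u/f'$ turns $\sqrt\lambda W-D$, in law, into $(\lambda^2I_\lambda)^{1/3}$ times $W(u)-\|u\|^2/2$. Hence $Z(\B)$ is distributed as the region bounded by the graph of
\begin{equation}\label{reduce}
(\lambda/I_\lambda)^{1/3}Z(V)/f'.
\end{equation}
For $Z(\B^*)$, replace $V$ by $V^*=\{u\in V:\int u\,d\nu=0\}$.

\head{Condition $H_3$.} Let $\kappa=\sqrt{2/\pi}$. If the elements of $V$ were centered normal variables under $\nu$, a unit vector $u$ would satisfy $\|u\|_1=\kappa$ and $\int e\sgn u\,d\nu=\kappa\ip ue$ for all $e\in V$. We require this approximately, and only when $u$ is weakly correlated with a small family of directions.

A sequence of pairs $(\nu,V)$ with $k=\dim V\to\infty$ satisfies $H_3$ if there are a constant $K$ and compact sets $\mathcal E\subset V$ of unit vectors with the following properties. The set $\mathcal E$ has a $k^{-2}$-net of at most $k^{K\sqrt k}$ of its points, and it contains an orthonormal system $e_1,\dots,e_{k'}$ with $k'/k\to1$. Moreover, with
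\[
\|u\|_*=\max_{e\in\mathcal E}|\ip ue|,
\]
every $u\in V$ with $\|u\|=1$ satisfies
\begin{align}
\int u^4d\nu\leq K,\qquad\big|\|u\|_1-\kappa\big|&\leq K\|u\|_*,\label{H3a}\\
\Big|\int e\sgn u\,d\nu\Big|&\leq K\|u\|_*\log k,\qquad e\in\mathcal E,\label{H3b}\\
\Big|\int e_i\sgn u\,d\nu-\kappa\ip u{e_i}\Big|&\leq K\|u\|_*^3\log k,\qquad i\leq k'.\label{H3c}
\end{align}
The $e_i$ may have different distributions under $\nu$, none of them close to normal.

\section{Main results}

\subsection{The risk of the estimated set}
For $a>0$, let $aB$ be the image of $B\subset\Sigma$ when heights are multiplied by $a$. A non-empty class that is stable under these maps is called a cone.

\begin{theorem}\label{thrisk}
Assume $H_1$, $H_2$ and (\ref{BE}). Then $\B$ is a cone and $\B^*$ is a closed subcone. Every closed subcone $\B'$ of $\B$ satisfies
\begin{equation}\label{third}
\E D(Z(\B'))=\tfrac13\,\E\max_{B\in\B'}\{\sqrt\lambda W(B)-D(B)\},
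\end{equation}
and $\E D(Z(\B'))<\E D(Z(\B))$ if $\B'\neq\B$. In particular, $Z(\B^*)$ has strictly smaller expected excess risk than $Z(\B)$ unless $\B^*=\B$.
\end{theorem}

For Chernoff's distribution, (\ref{third}) is known; see \cite{J13} and \cite{P14}. Monotonicity under correct constraints is not automatic, and it can fail for least squares \citep{A26}.

For a fixed group of parameters, the harm done by enlarging the class is bounded by an absolute constant.

\begin{proposition}\label{prop}
Let $V_0\subset V$ be any finite-dimensional subspaces of $L^2(\nu)$, and let $\Pi_0$ be the orthogonal projection on $V_0$. Then
\[
\E\|\Pi_0Z(V)\|^2\leq4^{4/3}\,\E\|Z(V_0)\|^2.
\]
\end{proposition}

\subsection{Convergence of the estimated parameters}
There is no such bound on the gain.

\begin{theorem}\label{thclt}
Assume $H_3$ and let $\sigma^2$ be as in (\ref{sigma}). Then, as $k\to\infty$, $k^{-2/3}\|Z(V)\|^2\stackrel{\mathbb P}{\to}\sigma^2$, and for every fixed $p$
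\[
k^{1/6}\big(\ip{Z(V)}{e_1},\dots,\ip{Z(V)}{e_p}\big)\stackrel{d}{\to}N(0,\sigma^2I_p).
\]
\end{theorem}

Since $H_3$ does not depend on the order of the $e_i$, the theorem applies to any $p$ of them.

We now fit ellipsoids to an elliptical distribution. By affine equivariance we may take $f(x)=g(|x|)$, where $|\cdot|$ is the Euclidean norm. Let $g$ be continuous, non-increasing and continuously differentiable near $R>0$, with $g'(R)<0$ and $\lambda=g(R)$. Both $g$ and $R$ may depend on $d$. If the shape is known, $\A$ is the class of balls. Otherwise it is the class of ellipsoids. Both classes are covered by Section 3.3 of \cite{BE20}; see also \cite{N91} and \cite{D92}.

Let $C_j^{\rm ball}$ and $C_j^{\rm ell}$ be the weak limits, as $n\to\infty$, of $n^{1/3}$ times the center of $L_{j,n}$ for the two classes. Put
\[
\beta=\Big(\frac{\lambda}{s_\lambda\,g'(R)^2}\Big)^{1/3}.
\]

\begin{theorem}\label{thmve}
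Let $j\in\{1,2,3\}$ and $d\to\infty$. For each of the two vectors
\[
\frac{C_j^{\rm ell}}{\sigma\beta\,(2d)^{1/6}}\qquad\text{and}\qquad\frac{C_j^{\rm ball}}{\sigma\beta\,d^{1/3}},
\]
any fixed number of coordinates converge in distribution to independent standard normal variables, and the squared norm divided by $d$ tends to $1$ in probability. Consequently
\[
(d/2)^{-1/3}\,|C_j^{\rm ball}|^2\big/|C_j^{\rm ell}|^2\stackrel{\mathbb P}{\to}1 .
\]
\end{theorem}

By (\ref{reduce}) and Theorem \ref{thclt}, the limiting excess risk of the ellipsoid is at the same time about $(d/2)^{2/3}$ times that of the ball.

\subsection{Discussion and examples}

\head{Normal data.} If $P$ is standard normal and $p_\lambda=1/2$, then $|g'(R)|=\lambda R$ and $R^2\sim d$. Also, $\lambda s_\lambda$ is the density of $|X_1|$ at its median, which tends to $\pi^{-1/2}$. Thus $\beta^3\sim\sqrt\pi/d$, and Theorem \ref{thmve} gives (\ref{normal}).

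\head{Intervals.} Both effects are already visible for a symmetric density on the line. In the limit, the endpoints of $L_{1,n}$ are independent Chernoff variables. By Brownian scaling, each has $2^{1/3}$ times the scale of the common displacement of the endpoints of $L_{2,n}$. So $L_{1,n}$ has $2^{2/3}$ times the limiting risk of $L_{2,n}$, whereas its midpoint has $2^{-1/3}$ times the limiting variance.

\head{Least median of squares.} This regression estimator is the midplane of the thinnest strip, measured vertically, that contains half of the data. Let the regressor $\zeta_0\in\mathbb R^p$ be independent of the error. Let the error have a symmetric unimodal density $g$, and let $R$ be the median of its absolute value. Under the conditions of Example 6.3 in \cite{KP90}, $n^{1/3}$ times the error of the fitted linear function converges in distribution to $\beta Z(V)$. Here $V$ is the span of the regressors, $\nu$ is their law, and $\beta^3=g(R)/(2g'(R)^2)$.

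Now add regressors $\zeta_1,\dots,\zeta_N$ that are independent of the data, so that their true coefficients are zero.

\begin{corollary}\label{lms}
Let $\E|\zeta_0|^4<\infty$ and let $\E\zeta_0\zeta_0^\top$ be invertible. Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ and symmetric, with variance $1$, a finite fourth moment and a density of bounded variation. Let $b_N\in\mathbb R^p$ be the coefficient of $\zeta_0$ in the limit $\beta Z(V)$ for the enlarged model. Then, as $N\to\infty$, $N^{1/6}b_N$ converges in distribution to a centered normal vector with covariance matrix $\sigma^2\beta^2(\E\zeta_0\zeta_0^\top)^{-1}$.
\end{corollary}

\head{Interpretation and scope.} Heuristically, the superfluous parameters displace the boundary near each observation by a random amount of order $h=(k/n)^{1/3}$. For the remaining parameters this acts like smoothing with bandwidth $h$, which gives a variance of order $1/(nh)=n^{-2/3}k^{-1/3}$. As with the gain from sample splitting in \cite{BDS19}, the improvement holds at a fixed distribution and need not be uniform.

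Our theorems describe the limit laws: $n$ tends to infinity before $k$ does. We do not determine how large $n$ must be for a given $k$. Nor do we order the estimators by the volume of $L_{j,n}\triangle L_\lambda$.

\section{Proofs}
The lemmas come first. In Subsections \ref{sgauss}--\ref{sconc} and \ref{sclt} we assume $H_3$, take $k$ large, and write
\[
\ell=\log k,\qquad\rho=\ell^{-20}.
\]
Positive constants $c,C$ may change from line to line and depend only on $K$ and $p$. An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has probability $O(k^{-a})$ for every $a$.

\subsection{Gaussian inequalities and scaling}\label{sgauss}
We use the following standard facts about separable centered Gaussian processes $G,G'$ and a deterministic function $h$; see \cite{AT07} and \cite{LT91}.

\head{Comparison.} If the variogram of $G$ is at most that of $G'$, then $\E\sup(G+h)\leq\E\sup(G'+h)$. This is the Sudakov--Fernique inequality.

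\head{Concentration.} If $G$ has variances at most $s^2$, then $\sup(G+h)$ is sub-Gaussian about its mean with parameter $s^2$. Hence its expected supremum over a union of $J$ sets exceeds the largest expected supremum over one of them by at most $s\sqrt{2\log J}$.

\head{Entropy.} We use Dudley's upper bound and Sudakov's lower bound. In particular, let $G$ be indexed by a subset of a ball of fixed radius in $V$, with variogram at most $\|u-v\|$. Then for $\delta\leq1/2$
\begin{equation}\label{modulus}
\E\sup_{\|u-v\|\leq\delta}|G(u)-G(v)|\leq C\sqrt{k\delta\log(1/\delta)}.
\end{equation}
If the variograms of two such processes differ by at most $\delta$, and $h$ is $C\sqrt k$-Lipschitz, then
\begin{equation}\label{stable}
|\E\sup(G+h)-\E\sup(G'+h)|\leq C\sqrt{k\delta\log(1/\delta)}.
\end{equation}
To see this, pass to a $\delta$-net, add independent $N(0,\delta)$ variables to one process, and apply the comparison inequality.

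\head{The rescaled process.} Define
\[
H(u)=\sqrt k\,W(u)-k\|u\|^2/2,\qquad\hat u=\argmax_VH,\qquad m=\E\max_VH,
\]
and $\hat x_i=\sqrt k\ip{\hat u}{e_i}$. Since $W(a\,\cdot)$ has the law of $\sqrt{|a|}\,W$, the vector $\hat u$ is symmetric and has the law of $k^{-1/3}Z(V)$. So the $\hat x_i$ are the variables in Theorem \ref{thclt}.

Call $\psi:V\to\mathbb R$ \textit{admissible} if it is $k$-Lipschitz and $\psi(0)=0$. Dudley's bound gives $\E\max_{\|u\|\leq a}W\leq C\sqrt{ka}$. By concentration there is an absolute constant $a_0\geq1$ with the following property. For $a\geq a_0$, the maximum of $H+\psi$ over $a\leq\|u\|\leq2a$ is positive with probability at most $e^{-cka^3}$, and its positive part has mean at most $Ce^{-cka^3}$. Put $\U=\{u\in V:\|u\|\leq a_0\}$. Summing over dyadic $a$ shows that
\begin{equation}\label{local}
\hat u\in\U\ \text{w.o.p.},\qquad\E\|\hat u\|^2\leq C,\qquad\E\max_V(H+\psi)=\E\max_\U(H+\psi)+o(1).
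\end{equation}
Maxima without an indicated domain are over $\U$. All estimates are uniform in admissible $\psi$.

\head{Small scales.} For $0<r<1$ and real $s$,
\[
|s|=\frac2\pi\int_0^\infty\frac{1-\cos\omega s}{\omega^2}\,d\omega,\qquad
r(1-e^{-|s|/r})=\frac2\pi\int_0^\infty\frac{1-\cos\omega s}{\omega^2+r^{-2}}\,d\omega .
\]
Thus the difference of these two functions is again a variogram. Up to an additive random constant we may therefore write $W=W_r+W^r$ with independent centered Gaussian terms, where $W_r$ is stationary with covariance $\frac r2\int e^{-|u-v|/r}d\nu$.

The variogram of $W^r$ is at most $\|u-v\|^2/(2r)$. By (\ref{H3a}) and the Paley--Zygmund inequality, $\nu(|u|\geq\|u\|/2)\geq c$ for all $u\in V$. Hence
\begin{equation}\label{vario}
c\min(\|u-v\|,r)\leq\E(W_r(u)-W_r(v))^2\leq\min(\|u-v\|,r).
\end{equation}

\subsection{Near-maximizers and the comparison lemma}
Fix an admissible $\psi$ and write $F=H+\psi$.

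\begin{lemma}\label{gain}
Let $r\in\{\ell^{-16},\rho\}$ and $\ell^3\leq t\leq\sqrt k$. Let $W_r'$ be a copy of $W_r$ independent of $F$, and let $u_t$ maximize $F+tW_r'$ on $\U$. Then w.o.p.
\[
c\,t^2\sqrt r/\ell\leq\max(F+tW_r')-\max F\leq tW_r'(u_t)\leq Ct^2\sqrt{r\ell}.
\]
\end{lemma}

\begin{proof}
Additive constants in $F$ play no role. So we may write $F=F_0+\sqrt kW_r$, where $F_0$ is $\sqrt kW^r$ plus a deterministic function that is $Ck$-Lipschitz on $\U$.

For now allow $\ell^3/2\leq t\leq\sqrt k$, and put $s=t/\sqrt k$. The processes
\[
\Xi=W_r+sW_r',\qquad\Xi'=W_r'-sW_r
\]
are independent copies of $\sqrt{1+s^2}\,W_r$, and they are independent of $F_0$. We have $F+tW'_r=F_0+\sqrt k\,\Xi$, so $u_t$ is independent of $\Xi'$. Thus $|\Xi'(u_t)|\leq\ell\sqrt r$ w.o.p. By (\ref{vario}) and Dudley's bound, $\E\max\Xi\leq C\sqrt{kr\log(1/r)}$. Hence $\Xi(u_t)\leq\sqrt{kr\ell}$ w.o.p.

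For a lower bound, let $v$ maximize $F_0$ on $\U$. Put $\delta=r/\ell^2$ and $\U'=\{u\in\U:\|u-v\|\leq\delta\}$. By Dudley's bound and concentration, w.o.p.\ all increments of $W^r$ over distances at most $\delta$ in $\U$ are bounded by $\delta\sqrt{k\ell/r}$. Therefore, w.o.p.,
\[
F_0\geq F_0(v)-Ck\sqrt r\,\ell^{-3/2}\quad\text{on }\U'.
\]
The set $\U'$ is independent of $\Xi$. It contains a ball of radius $\delta/2$, and hence $2^k$ points at mutual distances at least $\delta/4$. By (\ref{vario}), Sudakov's bound and concentration, $\max_{\U'}\Xi\geq c\sqrt{kr}/\ell$ w.o.p. Since
\[
F_0(v)+\sqrt k\,\Xi(u_t)\geq F_0(u_t)+\sqrt k\,\Xi(u_t)\geq\max_{\U'}(F_0+\sqrt k\,\Xi),
\]
we obtain $\Xi(u_t)\geq c\sqrt{kr}/\ell$ w.o.p.

Now $W_r'=(s\Xi+\Xi')/(1+s^2)$ and $t/\ell\geq\ell^2/2$. So w.o.p.
\begin{equation}\label{value}
c\,t\sqrt r/\ell\leq W_r'(u_t)\leq Ct\sqrt{r\ell}.
\end{equation}
This gives the last inequality of the lemma. The middle one holds because $F(u_t)\leq\max F$. For the first, let $u_0$ maximize $F$. Then
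\begin{align*}
\max(F+tW_r')&\geq\max(F+\tfrac t2W_r')+\tfrac t2W_r'(u_{t/2})\\
&\geq\max F+\tfrac t2W_r'(u_0)+\tfrac t2W_r'(u_{t/2}).
\end{align*}
By independence $|W'_r(u_0)|\leq\ell\sqrt r$ w.o.p. It remains to apply (\ref{value}) at $t/2$.
\end{proof}

For $1\leq q\leq\sqrt k$, define the set of near-maximizers
\[
\mathcal N_q=\{u\in\U:F(u)\geq\max F-q/\ell\}.
\]

\begin{lemma}\label{valleys}
W.o.p., $\mathcal N_q$ contains at least $\exp(q\ell^2)$ points at mutual distances at least $\rho$.
\end{lemma}

\begin{proof}
Take $r=\ell^{-16}$ and $t=\ell^3\sqrt q$. By (\ref{vario}) there is a constant $C_1\geq1$ such that, on every ball of radius $\rho$, the variogram of $W'_r$ is at most that of $C_1W'_\rho$.

Lemma \ref{gain} shows that w.o.p.\ $F(u_t)\geq\max F-Cq\ell^{-3/2}$, so that $u_t\in\mathcal N_q$. Applying that lemma at both scales, we find that w.o.p.
\begin{align}
\max_{\mathcal N_q}(F+tW_r')&\geq\max F+cq\ell^{-3},\label{low}\\
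\max(F+C_1tW'_\rho)&\leq\max F+Cq\ell^{-7/2}.\label{up}
\end{align}
By Markov's inequality, w.o.p.\ $F$ is such that each of these bounds has conditional probability at least $1/2$. Fix such an $F$, and let $\E'$ be the conditional expectation. The two left-hand sides have conditional standard deviations at most $Ct\sqrt r\leq Cq\ell^{-5}$. Hence (\ref{low}) and (\ref{up}) also hold for their conditional means, with other constants.

Suppose that the conclusion fails for this $F$. Then $\mathcal N_q$ is covered by at most $\exp(q\ell^2)$ balls of radius $\rho$. The comparison inequality on each ball, and concentration for the union, give
\begin{align*}
\E'\max_{\mathcal N_q}(F+tW'_r)&\leq\E'\max(F+C_1tW'_\rho)+t\sqrt{rq\ell^2}\\
&\leq\max F+Cq\ell^{-7/2}+q\ell^{-4}.
\end{align*}
For large $k$ this contradicts the lower bound $\max F+cq\ell^{-3}$.
\end{proof}

The next lemma allows us to displace the argument of $W$. Its hypothesis involves only pairs of points that are not too close.

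\begin{lemma}\label{compare}
Let $1\leq q\leq\sqrt k$, and let $T\subset\U$ be a deterministic closed set with $\mathcal N_q\subset T$ w.o.p. Let $z:T\to V$ be a deterministic map with at most $\exp(q\ell^2/2)$ values, all of norm at most $C$. Let $G$ be a centered Gaussian process on these values, independent of $W$. Assume that
\begin{equation}\label{hyp}
k\big(\|u-v\|_1-\|u+z(u)-v-z(v)\|_1\big)\leq\E\big(G(z(u))-G(z(v))\big)^2
\end{equation}
for all $u,v\in T$ with $\|u-v\|\geq\rho/2$ and $z(u)\neq z(v)$. Then
\[
\E\max F\leq\E\sup_{u\in T}\Big\{\sqrt kW(u+z(u))+G(z(u))-\frac k2\|u\|^2+\psi(u)\Big\}+\frac{2q}\ell .
\]
\end{lemma}

\begin{proof}
Let $J=k^3$. Let $\mathcal T$ be the set of tuples $\mathbf u=(u_1,\dots,u_J)\in T^J$ whose points have mutual distances at least $\rho$ and a common value $z(\mathbf u)$ of $z$. A bar will denote the average of a function over a tuple.

By Lemma \ref{valleys} and the pigeonhole principle, w.o.p.\ some tuple in $\mathcal T$ lies in $\mathcal N_q$. Since $\E\max F^2\leq Ck^2$, the exceptional event is negligible, and
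\begin{equation}\label{tuples}
\E\max F\leq\E\sup_{\mathcal T}\bar F+q/\ell+O(1/k).
\end{equation}
The variogram of $\bar W$ at $\mathbf u,\mathbf v\in\mathcal T$ equals
\[
J^{-2}\sum_{i,j}\Big(\|u_i-v_j\|_1-\tfrac12\|u_i-u_j\|_1-\tfrac12\|v_i-v_j\|_1\Big).
\]
Translate each tuple by its own value of $z$. The last two terms do not change, and neither does the first if $z(\mathbf u)=z(\mathbf v)$. Otherwise, observe that for each $i$ at most one $j$ has $\|u_i-v_j\|<\rho/2$. These $J$ or fewer summands change by at most $C$ each, and (\ref{hyp}) applies to the rest.

It follows that the variogram of $\sqrt k\bar W$ is at most that of
\[
\sqrt k\,\bar W(\mathbf u+z(\mathbf u))+G(z(\mathbf u))+Ck^{-1}\gamma_{z(\mathbf u)},
\]
where the $\gamma_z$ are new independent standard normal variables. The expected maximum of the last term is at most $C\sqrt q\,\ell/k$. Apply the comparison inequality in (\ref{tuples}), and then bound each average over a tuple by the supremum over $T$.
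\end{proof}

\subsection{Concentration lemmas}\label{sconc}
From now on let
\[
T=\{u\in\U:\|u\|_*\leq k^{-1/5}\}.
\]

\begin{lemma}\label{deloc}
W.o.p., every $u\in\U$ with $H(u)\geq\max H-\sqrt k\,\ell$ belongs to $T$.
\end{lemma}

\begin{proof}
For $u\in\U$, choose $e\in\mathcal E$ with $|\ip ue|=\|u\|_*$. In $\ip ue e$, round the coefficient to $k^{-2}\mathbb Z$ and move $e$ to the net of $\mathcal E$. Call the result $y(u)$. The map $y$ has at most $\exp(C\sqrt k\,\ell)$ values, each a multiple of an element of $\mathcal E$. Moreover,
\begin{equation}\label{pyth}
\|y(u)\|=\|u\|_*+O(k^{-2}),\qquad\|u\|^2=\|u-y(u)\|^2+\|y(u)\|^2+O(k^{-2}).
\end{equation}
Let $w=u-v$ with $\|w\|\geq\rho/2$. By convexity of the absolute value and (\ref{H3b}),
\begin{align*}
\|w\|_1-\|w-y(u)+y(v)\|_1&\leq\int(y(u)-y(v))\sgn w\,d\nu\\
&\leq K\ell\,\big(\|y(u)\|+\|y(v)\|\big)\|w\|_*/\|w\|\\
&\leq C\ell^{21}\big(\|y(u)\|^2+\|y(v)\|^2+k^{-1}\big).
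\end{align*}
So Lemma \ref{compare} applies on all of $\U$, with $q=\sqrt k$, $z=-y$,
\[
\psi(u)=\tfrac k4\min(\|u\|_*,1)^2,\qquad G(z)=\ell^{11}(\sqrt k\|z\|+1)\gamma_z,
\]
and independent standard normal $\gamma_z$. By (\ref{pyth}), the expression in braces in that lemma is at most
\[
H(u+z(u))+G(z(u))-\tfrac k4\|z(u)\|^2+1\leq\max_VH+C\ell^{22}\big(1+\max_z\gamma_z^2\big).
\]
Hence $\E\max(H+\psi)\leq m+C\sqrt k\,\ell^{23}$. By (\ref{local}) and concentration, w.o.p.\ $\max(H+\psi)\leq\max H+C\sqrt k\,\ell^{23}$. On this event, every $u$ in the statement satisfies $\psi(u)\leq C\sqrt k\,\ell^{23}$. This gives $\|u\|_*\leq k^{-1/5}$.
\end{proof}

\begin{lemma}\label{norm}
We have $\|\hat u\|^2\stackrel{\mathbb P}{\to}\sigma^2$.
\end{lemma}

\begin{proof}
We use the ground state formula of \cite{JT17}; see also \cite{CS17}. Let $\xi(s)=\sum_{j\geq1}a_js^j$ have non-negative coefficients and radius of convergence greater than $1$. If $G$ is centered Gaussian on the unit sphere of $\mathbb R^k$ with covariance $\xi(\ip uv)$, then
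\begin{equation}\label{parisi}
\frac{\E\sup G}{\sqrt k}\to\frac12\inf_\phi\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)ds\Big\}.
\end{equation}
The infimum is over continuous, non-negative, non-increasing, concave functions on $[0,1]$. By rotation invariance, the linear term of $\xi$ is asymptotically equivalent to an external field of squared strength $\xi'(0)$.

Take $\xi(s)=(\sqrt a-\sqrt{a-s})/\sqrt2$ with $1<a<3/2$, and let $s_0=2a/3$. Then $\xi'(s_0)=s_0\xi''(s_0)$, and convexity of $\xi'$ gives $\xi'(s)\geq s\xi''(s_0)$. For non-increasing $\phi$, integration by parts yields
\[
\xi'(0)\phi(0)+\int_0^{s_0}\xi''\phi\,ds\geq\xi''(s_0)\int_0^{s_0}\phi\,ds,
\]
with equality if $\phi$ is constant on $[0,s_0]$. So the limit in (\ref{parisi}) is at least $\int_0^1\xi''(s\vee s_0)^{1/2}ds$. This value is attained by
\[
\phi(s)=\xi''(s\vee s_0)^{-1/2}=2^{5/4}\big(a-(s\vee s_0)\big)^{3/4},
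\]
which is concave and non-increasing. As $a\downarrow1$, the value tends to $(27/2)^{1/4}$.

Let $Y$ be L\'evy's Brownian motion on $V$, with variogram $\|u-v\|$. On the unit sphere the variogram of $G$ is at most $\|u-v\|$, and it converges to $\|u-v\|$ uniformly as $a\downarrow1$. By (\ref{stable}),
\[
k^{-1/2}\,\E\max_{\|u\|=1}Y\to(27/2)^{1/4}.
\]
Put $\tilde H(u)=\sqrt{\kappa k}\,Y(u)-k\|u\|^2/2$. Scaling, concentration on finitely many spheres, and (\ref{modulus}) give
\[
k^{-1}\E\max\tilde H\to\max_{b\geq0}\big\{(27/2)^{1/4}\sqrt{\kappa b}-b^2/2\big\}=\tfrac32\sigma^2,
\]
the last maximum being attained at $b=\sigma$.

The maximizer of $\tilde H$ has a uniformly distributed direction. A union bound over the net of $\mathcal E$ shows that it is outside $T$ with probability at most $\exp(C\sqrt k\ell-ck^{3/5})$. By Lemma \ref{deloc}, the maximizer of $H$ also lies in $T$ w.o.p. On $T$, the variograms of $W$ and $\sqrt\kappa Y$ differ by at most $2Kk^{-1/5}$, by (\ref{H3a}). Hence (\ref{stable}) gives $m/k\to3\sigma^2/2$.

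Finally, let $\Phi_k(t)=\max_V\{k^{-1/2}W(u)-t\|u\|^2/2\}$ for $t>0$. It has the law of $t^{-1/3}\Phi_k(1)$. By concentration it tends to $\frac32\sigma^2t^{-1/3}$ in probability. The function $\Phi_k$ is convex and has the subgradient $-\|\hat u\|^2/2$ at $t=1$. This subgradient therefore converges to the derivative $-\sigma^2/2$ of the limit.
\end{proof}

\begin{lemma}\label{ui}
For $b\geq2$ let $A_k(b)=k^{-1}\sum_{i\leq k'}\min(\hat x_i^2,b)$. Then
\[
\limsup_{k\to\infty}\E\big[(\|\hat u\|^2-A_k(b))1_{\hat u\in\U}\big]\leq C\sqrt{(\log b)/b}.
\]
\end{lemma}

\begin{proof}
Let $y(u)$ be the projection of $u$ on the orthogonal complement of those $e_i$ for which $k\ip u{e_i}^2\leq b$. Then $0\leq\|\hat u\|^2-A_k(b)\leq\|y(\hat u)\|^2$. For $u\in\U$, the vector $y(u)$ lies in one of at most $\exp(Ck(\log b)/b)$ subspaces, each of dimension at most $Ck/b+k-k'$. Hence
\[
\E\sup_\U W(y(u))\leq C\sqrt{k(\log b)/b}+o(\sqrt k).
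\]
Let $W'$ be an independent copy of $W$. By the triangle inequality, the variogram of $W(u)$ is at most that of $W(u-y(u))+W'(y(u))$. Therefore
\[
\E\sup_\U\{H(u)+k\|y(u)\|^2/2\}\leq m+Ck\sqrt{(\log b)/b}+o(k).
\]
The left-hand side is at least $m-o(1)+\frac k2\E[\|y(\hat u)\|^21_{\hat u\in\U}]$.
\end{proof}

\subsection{Proof of Theorem \ref{thrisk} and Proposition \ref{prop}}
Let $B\in\B_c$ be the limit of $B_n=\tau_{n^{-1/3}}(A_n\triangle L_\lambda)$, and let $a>0$. Put $n'=\lceil n/a^3\rceil$ and $a_n=(n/n')^{1/3}$, so that $a_n\leq a$ and $a_n\to a$. Then
\[
\tau_{n^{-1/3}}(A_{n'}\triangle L_\lambda)=a_nB_{n'}\subset\Sigma_{ac},
\]
and these sets converge to $aB$. Thus $\B$ is a cone. The condition defining $\B^*$ is closed and is preserved by $B\mapsto aB$.

Let $\B'$ be a closed subcone. It contains the empty set. By (\ref{BE}) and the inequality $(x-b)_+\leq x^2/(4b)$, the positive part of the supremum of $\sqrt\lambda W-D$ over $\{2^{j-1}\leq c(B)<2^j\}$ has mean $O(2^{-j})$. By Chebyshev's inequality, this supremum is non-negative with probability $O(8^{-j})$. So the maximum over $\B'$ is attained and integrable.

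Define $m(t)=\E\max_{\B'}\{\sqrt\lambda W-tD\}$ for $t>0$. The process $B\mapsto W(aB)$ has the law of $\sqrt aW$, and $D(aB)=a^2D(B)$. Taking $a=t^{-2/3}$ gives $m(t)=t^{-1/3}m(1)$. Evaluation at $Z(\B')$ shows that
\[
m(t)\geq m(1)-(t-1)\E D(Z(\B')),\qquad t>0.
\]
Hence $\E D(Z(\B'))=-m'(1)=m(1)/3$, which is (\ref{third}).

For the strict inequality, it now suffices to show that the maximum over $\B$ exceeds that over $\B'$ with positive probability. Take $B_0\in\B\setminus\B'$ and put
\[
\delta=\inf_{B\in\B'}M(B\triangle B_0)>0,\qquad
\Lambda=\max_\B\{\sqrt\lambda W-D/2\}-\sqrt\lambda W(B_0)+D(B_0).
\]
Choose $t>0$ with $\mathbb P(\Lambda<t\delta)>0$. Then choose $c$ with $B_0\subset\Sigma_c$ and $\eta_0c^2\geq2t\delta$. The function
\[
h(B)=t\int_B(2\cdot1_{B_0}-1_{\Sigma_c})\,dM=h(B_0)-tM\big((B\cap\Sigma_c)\triangle B_0\big)
\]
belongs to the Cameron--Martin space of $W$. Every $B\in\B'$ satisfies
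\[
h(B)-D(B)/2\leq h(B_0)-t\delta .
\]
This follows from the definition of $\delta$ if $c(B)<c$, and from (\ref{BE}) otherwise. So on $\{\Lambda<t\delta\}$, the value of $\sqrt\lambda W+h-D$ at $B_0$ exceeds its supremum over $\B'$. The laws of $\sqrt\lambda W+h$ and $\sqrt\lambda W$ are equivalent, and Theorem \ref{thrisk} follows.

For the proposition, write $m(V)=\E\max_V\{W(u)-\|u\|^2/2\}$. The same scaling argument gives $m(V)=\frac32\E\|Z(V)\|^2$. Compare $W(u)$ with $W(u-\Pi_0u)+W'(\Pi_0u)$, where $W'$ is an independent copy. This yields
\begin{align*}
m(V)+\tfrac38\E\|\Pi_0Z(V)\|^2
&\leq\E\max_V\big\{W(u)-\tfrac12\|u-\Pi_0u\|^2-\tfrac18\|\Pi_0u\|^2\big\}\\
&\leq m(V)+4^{1/3}m(V_0),
\end{align*}
which is the stated bound.\hfill$\Box$

\subsection{Proof of Theorem \ref{thclt}}\label{sclt}
The first assertion is Lemma \ref{norm}. For the second we prove that rotation invariance, which fails for finite $k$, holds in the limit. Fix $p$. We claim that
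\begin{equation}\label{rot}
\E\phi(\hat x)-\E\phi(\Theta^{-1}\hat x)\to0,\qquad\hat x=(\hat x_{i_1},\dots,\hat x_{i_p}),
\end{equation}
uniformly over distinct $i_1,\dots,i_p\leq k'$, orthogonal $p\times p$ matrices $\Theta$, and $1$-Lipschitz functions $\phi$ on $\mathbb R^p$.

Identify the span of $e_{i_1},\dots,e_{i_p}$ with $\mathbb R^p$, and extend $\Theta$ to $V$ by the identity on the orthogonal complement. Let $x(u)$ be $\sqrt k$ times the projection of $u$ on this span, so that $\hat x=x(\hat u)$. We may assume $\phi(0)=0$. Fix $\delta\in(0,1)$ and take $\psi(u)=\delta\phi(x(u))$ and $q=1$. Since $|\psi|\leq a_0\sqrt k$ on $\U$, Lemma \ref{deloc} shows that $\mathcal N_1\subset T$ w.o.p.

Let $z(u)$ be $\Theta u-u$ rounded to the grid $k^{-3}\mathbb Z^p$. It has at most $Ck^{3p}$ values. Take $u,v\in T$ such that $w=u-v$ has norm at least $\rho/2$, and put $y=z(u)-z(v)$. Then $\|y\|\leq Ck^{-1/5}$. So for $0\leq s\leq1$ we have
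\[
\|w+sy\|\geq\rho/4,\qquad\|w+sy\|_*\leq Ck^{-1/5}.
\]
By (\ref{H3c}),
\begin{align*}
\|w+y\|_1-\|w\|_1&=\int_0^1\!\int y\sgn(w+sy)\,d\nu\,ds\\
&=\kappa\int_0^1\frac{\ip{w+sy}y}{\|w+sy\|}\,ds+O\big(\ell^{61}k^{-3/5}\|y\|\big).
\end{align*}
The last integral equals $\|w+y\|-\|w\|$. This is $O(k^{-3})$, because $w+y$ is within $Ck^{-3}$ of $\Theta w$. Thus (\ref{hyp}) holds with
\[
G(z)=\sqrt\varepsilon\,Y(\sqrt k\,z)+Ck^{-1}\gamma_z,\qquad\varepsilon=k^{-1/11}.
\]
Here $Y$ is L\'evy's Brownian motion on $\mathbb R^p$, and the $\gamma_z$ are independent standard normal variables.

Apply Lemma \ref{compare}. The $\gamma_z$ contribute $o(1)$. By (\ref{modulus}) and Dudley's bound for $Y$, undoing the rounding also costs $o(1)$. Substituting $v=\Theta u$ and writing $\Theta'=I-\Theta^{-1}$, we obtain
\begin{equation}\label{key}
m+\delta\E\phi(\hat x)\leq\E\sup_{v\in V}\big\{H(v)+\delta\phi(\Theta^{-1}x(v))+\sqrt\varepsilon\,Y(\Theta'x(v))\big\}+o(1).
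\end{equation}
At $v=\hat u$, the expression in braces has mean $m+\delta\E\phi(\Theta^{-1}\hat x)$. Its supremum exceeds its value at $\hat u$ by at most $R_1+R_2$, where
\begin{align*}
R_1&=\sup_{v\in V}\big\{H(v)-H(\hat u)+2\delta|x(v)-\hat x|\big\},\\
R_2&=\sup_{x\in\mathbb R^p}\big\{\sqrt\varepsilon\big(Y(\Theta'x)-Y(\Theta'\hat x)\big)-\delta|x-\hat x|\big\}.
\end{align*}
The process $Y$ is independent of $\hat x$ and has stationary increments, and $\Theta'$ has norm at most $2$. By scaling,
\[
\E R_2\leq\E\sup_x\{\sqrt\varepsilon\,Y(x)-\delta|x|/2\}=C\varepsilon/\delta.
\]
To bound $R_1$, define for $a\in\mathbb R^p$
\[
\Delta(a)=\sup_{v\in V}\{H(v)-H(\hat u)+a^\top(x(v)-\hat x)\}\geq0.
\]
Complete the square, and use the stationary increments of $W$ and $\E\hat x=0$. This gives $\E\Delta(a)=|a|^2/2$. Now $R_1$ is at most the sum of $\Delta(a)$ over the $2p$ vectors of length $2\delta\sqrt p$ on the coordinate axes. Hence $\E R_1\leq4p^2\delta^2$.

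By (\ref{key}), $\E\phi(\hat x)-\E\phi(\Theta^{-1}\hat x)\leq4p^2\delta+o(1)$. Since $\delta$ is arbitrary and $\phi$ may be replaced by $-\phi$, (\ref{rot}) follows.

Permutations are orthogonal. So (\ref{rot}), applied to at most $2p$ indices, shows that all $p$-tuples of distinct coordinates have asymptotically the same law, uniformly in the tuple. In particular,
\[
\E|\hat x_i|=\frac1{k'}\sum_{j\leq k'}\E|\hat x_j|+o(1)\leq C.
\]
Consider a subsequence along which $(\hat x_1,\dots,\hat x_p)$ converges in distribution for every $p$. By (\ref{rot}), the limiting infinite sequence has spherically symmetric finite-dimensional laws. By Schoenberg's theorem \citep{K72}, it has the form $(S\gamma_i)_{i\geq1}$, where $S\geq0$ is independent of the i.i.d.\ standard normal $\gamma_i$. It remains to show that $S=\sigma$.

Put $h_b(s)=\E\min(s^2\gamma_1^2,b)$. Expanding $A_k(b)^p$ and using the common law of the $p$-tuples, we see that
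\[
\E A_k(b)^p\to\E h_b(S)^p\qquad\text{for every }p.
\]
These variables are bounded, so $A_k(b)$ converges in distribution to $h_b(S)$. Lemmas \ref{norm} and \ref{ui} now give $\E|h_b(S)-\sigma^2|\leq C\sqrt{(\log b)/b}$. Since $h_b(S)\uparrow S^2$ as $b\to\infty$, we have $S=\sigma$ almost surely.\hfill$\Box$

\subsection{Proof of Theorem \ref{thmve} and Corollary \ref{lms}}
We verify $H_3$ in each case. Let $\|u\|=1$ and $t=\|u\|_*$. Conditions (\ref{H3b}), (\ref{H3c}) and the second part of (\ref{H3a}) are trivial when $t$ exceeds a fixed constant, so we take $t$ small. In all cases we shall have $t\geq ck^{-1/2}$.

Suppose that, for a unit vector $e$ and uniformly in $\omega>0$,
\begin{align}
\int\cos(\omega u)\,d\nu&=\exp(-\omega^2/2)+O(t^2),\label{cos}\\
\int e\sin(\omega u)\,d\nu&=\omega\ip ue\exp(-\omega^2/2)+O\big(t^3/(1+\omega)\big).\label{sin}
\end{align}
The two errors are trivially also $O(\omega^2)$ and $O(\omega)$. Integrate them against $2\,d\omega/(\pi\omega^2)$ and $2\,d\omega/(\pi\omega)$, respectively. The Fourier representations of $|s|$ and $\sgn s$ then give
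\[
\|u\|_1=\kappa+O(t),\qquad\int e\sgn u\,d\nu=\kappa\ip ue+O(t^3\log(1/t)).
\]
So (\ref{cos}) and (\ref{sin}) imply the required bounds for $u$ and $e$.

\head{Ellipsoids.} Let $\nu$ be uniform on $\{\theta\in\mathbb R^d:|\theta|^2=d\}$. Let $V$ consist of the functions
\[
u(\theta)=a+b^\top\theta+\theta^\top A\theta,\qquad A=A^\top,\quad\tr A=0.
\]
Then $k=d(d+3)/2$. With $c_d^2=1+2/d$, we have $\|u\|^2=a^2+|b|^2+2c_d^{-2}\tr A^2$.

Let $\mathcal E$ consist of the constant $1$ and all functions $v^\top\theta$ and $c_d(v^\top\theta)(w^\top\theta)$, with $v,w$ orthonormal in $\mathbb R^d$. It has a net of the required size, since $d\leq\sqrt{2k}$. The orthonormal system consists of the $\theta_i$ and the $c_d\theta_i\theta_j$, $i<j$.

Let $\gamma$ be standard normal in $\mathbb R^d$. By polar decomposition and Jensen's inequality, the fourth moments of $b^\top\theta$ and $\theta^\top A\theta$ do not decrease when $\theta$ is replaced by $\gamma$. This gives the first part of (\ref{H3a}).

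For $e=c_d(v^\top\theta)(w^\top\theta)$ we have $\ip ue=2v^\top Aw/c_d$. The maximum of $2v^\top Aw$ is the difference of the extreme eigenvalues of $A$, which is at least $\|A\|_{\rm op}$ because $\tr A=0$. Hence $|a|$, $|b|$ and $\|A\|_{\rm op}$ are $O(t)$. For small $t$ we have $\tr A^2\geq1/4$, and therefore
\[
1/d=O(t^2),\qquad2\tr A^2=1+O(t^2).
\]

The measure $\nu$ is the law of $\gamma$ given $\chi=0$, where $\chi=(|\gamma|^2-d)/\sqrt{2d}$. For real $\omega,\omega'$ put
\[
r^2=\omega^2+\omega'^2,\qquad B=\omega A+\frac{\omega'}{\sqrt{2d}}I,\qquad\Omega=(I-2iB)^{-1}.
\]
Then $\|B\|_{\rm op}\leq Ctr$ and $2\tr B^2=r^2(1+O(t^2))$. Also, $\re\Omega$ is positive definite, $\|\Omega\|_{\rm op}\leq1$, and in operator norm
\begin{equation}\label{Omega}
\re\Omega=I+O(t^2r^2),\qquad\im\Omega=2B+O(t^3r^3),\qquad\im\Omega=O(tr).
\end{equation}
If $\beta_j$ are the eigenvalues of $B$, Gaussian integration gives
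\[
\varphi:=\E\exp(i\omega u(\gamma)+i\omega'\chi)=\exp\Big(i\omega a-\frac{\omega^2}2b^\top\Omega b\Big)\prod_j\frac{\exp(-i\beta_j)}{(1-2i\beta_j)^{1/2}}.
\]
By concavity of $\log(1+x)$, for small $t$,
\[
|\varphi|\leq\prod_j(1+4\beta_j^2)^{-1/4}\leq(1+Ct^2r^2)^{-c/t^2}\leq C(1+r)^{-20}.
\]
Taylor's formula gives $\log|\varphi|=-r^2/2+O(t^2(1+r)^4)$ and $\arg\varphi=O(t(1+r)^3)$. Consequently
\begin{equation}\label{phi}
\re\varphi=\exp(-r^2/2)+O\big(t^2(1+r)^{-14}\big),\qquad\im\varphi=O\big(t(1+r)^{-14}\big).
\end{equation}

Inserting a factor $e(\gamma)$ in the expectation multiplies $\varphi$ by a factor $Q$. For the two non-constant types of $e\in\mathcal E$, it equals
\[
Q=i\omega v^\top\Omega b\qquad\text{and}\qquad Q=c_d\big(v^\top\Omega w-\omega^2(v^\top\Omega b)(w^\top\Omega b)\big),
\]
respectively. By (\ref{Omega}) and $v^\top w=0$, in both cases
\[
\re Q=O(t^2r^2),\qquad\im Q=\omega\ip ue+O(t^3(1+r)^3).
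\]
Together with (\ref{phi}) this yields
\[
\im(\varphi Q)=\omega\ip ue\exp(-r^2/2)+O(t^3(1+r)^{-10}).
\]
By Stirling's formula, the density of $\chi$ at zero is $p_d=(2\pi)^{-1/2}(1+O(1/d))$. Fourier inversion gives
\[
\int e\exp(i\omega u)\,d\nu=\frac1{2\pi p_d}\int_{\mathbb R}\varphi Q\,d\omega'.
\]
This proves (\ref{sin}) for all non-constant $e\in\mathcal E$. For $e=1$ we have $Q=1$. The real part then gives (\ref{cos}). The imaginary part gives $\int\sin(\omega u)\,d\nu=O(t/(1+\omega))$, and hence (\ref{H3b}) for $e=1$. So $V$ satisfies $H_3$, and so does $V^*$, with the constant removed from $\mathcal E$.

\head{Balls.} With the same $\nu$, let $V$ consist of the functions $u=a+b^\top\theta$. Take $\mathcal E=\{1,\theta_1,\dots,\theta_d\}$ and $e_i=\theta_i$. The variable $\theta_1$ has a symmetric density that is bounded uniformly in $d\geq3$, and $\|\theta_1\|_1=\kappa+O(1/d)$. Since $|a|\leq t$ and $1/d=O(t^2)$, we obtain $\|u\|_1=\kappa+O(t)$, $\int\sgn u\,d\nu=O(t)$, and
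\[
\int\theta_i\sgn u\,d\nu=\frac{b_i}{|b|}\int\theta_1\sgn(a+|b|\theta_1)\,d\nu=b_i\big(\kappa+O(t^2)\big).
\]
Thus $H_3$ holds for $V$ and $V^*$.

\head{The centers.} An ellipsoid within Hausdorff distance $O(\varepsilon)$ of $L_\lambda$ can be written as $\varepsilon z+(I+\varepsilon A)L_\lambda$, with $z$ and the symmetric matrix $A$ bounded. In the direction of a unit vector $v$, its radial function is
\[
R+\varepsilon(z^\top v+Rv^\top Av)+O(\varepsilon^2).
\]
For balls, $A$ is a multiple of $I$. So the limiting classes correspond to the two spaces above, and the center $z$ is read off from the linear part. Since $f'=|g'(R)|$ is constant, (\ref{reduce}) equals $\beta Z(V)$. The limit of the magnified center therefore has coordinates
\[
\beta\sqrt d\,\ip{Z(V)}{\theta_i},\qquad i=1,\dots,d,
\]
with $V^*$ in place of $V$ for $j=2,3$. The normal limits now follow from Theorem \ref{thclt}, with $k\sim d^2/2$ for ellipsoids and $k\sim d$ for balls.

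Each normalized vector in Theorem \ref{thmve} is spherically symmetric. Its first coordinate thus has the law of $S_d\theta_1$, where $\sqrt dS_d$ is its norm and $\theta$ is independent of $S_d$ with law $\nu$. Both $S_d\theta_1$ and $\theta_1$ converge to $N(0,1)$. So $S_d$ is tight, and every limit $S$ satisfies $\E S^2=\E S^4=1$. Hence $S_d\to1$ in probability, which completes the proof of Theorem \ref{thmve}.

\head{Noise regressors.} Let $\mathcal E$ consist of a fixed orthonormal basis of the span of the components of $\zeta_0$, together with $\zeta_1,\dots,\zeta_N$. The fourth moment bound follows from independence. Write $u=u_0+\sum_jy_j\zeta_j$, where $u_0$ is linear in $\zeta_0$. Every summand has $L^4$-norm $O(t)$, and $\sum_jy_j^2=1+O(t^2)$.

The characteristic function $\varphi_1$ of $\zeta_1$ is real and equals $\exp(-\omega^2/2)+O(\omega^4)$. Since the density has bounded variation, $|\varphi_1(\omega)|\leq(1+\omega^2)^{-c}$ for some $c\in(0,1/2]$. The function $\exp(-\omega^2/2)$ obeys the same bound. For small $t$, the product $\prod_j(1+\omega^2y_j^2)^{-c}$ is at most $C(1+\omega)^{-20}$, even with two factors omitted. Replacing the factors $\varphi_1(\omega y_j)$ one at a time by $\exp(-\omega^2y_j^2/2)$ gives
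\[
\int\cos(\omega u')\,d\nu=\exp(-\omega^2/2)+O\big(t^2(1+\omega)^{-10}\big).
\]
This holds for $u'=u$, and also when one summand is removed from $u$.

For $e\in\mathcal E$, let $u_e$ be the summand $u_0$ or $y_j\zeta_j$ that involves $e$. By independence and symmetry,
\[
\int e\sin(\omega u)\,d\nu=\int e\sin(\omega u_e)\,d\nu\int\cos(\omega(u-u_e))\,d\nu.
\]
The first factor is $\omega\ip ue+O(t^3\omega^3)$. Thus (\ref{cos}) and (\ref{sin}) hold, and $H_3$ is satisfied with $k=k'=N+p$. Theorem \ref{thclt}, followed by the change of basis back to the components of $\zeta_0$, proves Corollary \ref{lms}.\hfill$\Box$

\end{document}
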